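# Global Periodic Event-triggered Control for Semialgebraic One-sided Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic event-triggered control (PETC) uses one sampling period for all states, although a superlinear plant moves arbitrarily fast far from the origin. This paper shows that global stabilization is nevertheless possible when the vector field is a globally Lipschitz map minus a monotone, locally Lipschitz, semialgebraic function of the state. One-sided Lipschitz polynomial drifts of any degree are included. Suppose that a causal output feedback achieves exponential input-to-state stability, with linear gains from disturbance and measurement noise to state and input. Then it keeps this property, globally and with the same decay rate, under periodic event-triggered sensing with a sufficiently small period and threshold. If the input enters through a constant matrix, the actuation can also be event-triggered by transmitting averages. For incrementally quadratic plants with semialgebraic nonlinearities, the continuous-time linear matrix inequalities with linear gains therefore guarantee a global PETC implementation. Nonlinear gains are covered by a redesigned controller, under rank conditions and an open-loop inequality. Counterexamples show that neither semialgebraicity nor monotonicity can be dropped.

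## 1 Introduction

Most nonlinear controllers are designed in continuous time and then run on a digital platform. In periodic event-triggered control (PETC), the platform reads its sensors on a fixed time grid and transmits a reading only if it differs enough from the previous transmission [2]. A basic question is whether a global continuous-time guarantee survives this implementation. The difficulty is that the time scale of a superlinear plant shrinks as its state grows, so every fixed grid is coarse for large states.

Existing answers are of three kinds. Under a global Lipschitz bound, fast sampling preserves global exponential stability: [6] proved this for delay-free and delayed systems; [7] treated sampled-data and event-triggered control in infinite dimensions; [8] treated contracting closed loops, still with a Lipschitz plant. Without that bound, general results are semiglobal, with a period that depends on the set of initial states [9]. Global results for non-Lipschitz plants use further hypotheses: [1, 3, 4, 5] assume Lyapunov-type inequalities that account for the sampling error; [10] assumes a compact absorbing set; [11] assumes a feedforward structure.

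Xu, Tahir and Açıkmeşe [1] sought to go beyond the Lipschitz case through incremental quadratic constraints, for which continuous-time designs are given by linear matrix inequalities (LMIs) [12, 13]. However, when the nonlinearity enters through a matrix of full column rank, their PETC LMIs can hold only if it is globally Lipschitz (Remark 3). This leaves open whether incrementally quadratic designs with superlinear terms can be sampled globally.

This paper answers the question for semialgebraic nonlinearities, under the conditions listed below. The contributions are as follows.

(i) The flow of every locally Lipschitz, semialgebraic, monotone map is shown to be regularizing, uniformly in the size of the initial state (Theorem 1). Large solutions may have fast transients, but they cannot keep oscillating rapidly with an amplitude comparable to their size.

(ii) For plants built from such a map and a globally Lipschitz term, every exponential stabilizer in the sense of Definition 1 has a global PETC implementation (Theorem 2). With a constant input matrix, both channels can be triggered (Theorem 3).

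(iii) For semialgebraic incrementally quadratic plants, the continuous-time LMIs with linear gains suffice for global PETC, whatever the multipliers (Theorem 4). Nonlinear feedback and output injection are handled by a redesign, under rank conditions and an open-loop LMI (Theorem 5).

Compared with [1, 3, 4, 5], no inequality involving the sampling error is assumed; compared with [6, 8], the drift may have any polynomial growth; compared with [9], the period is independent of the initial state. The closest predecessors of Theorem 1 are the regularizing effects of Brezis for gradients of convex functions [14] and of Bénilan and Crandall for homogeneous operators [15]. Neither structure is assumed here. The proof applies the scaling argument of [15] on finitely many time scales and connects these scales by a Newton polygon argument.

*Notation.* The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Signals are locally bounded Borel functions on $[0,\infty)$, and
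$$\|z\|_{\alpha,t}=\sup_{0\le s\le t}e^{-\alpha(t-s)}\|z(s)\|.$$
A map $m$ is monotone if $\langle m(x)-m(x'),x-x'\rangle\ge0$ for all $x,x'$. A map $F$ is one-sided Lipschitz if $x\mapsto\ell x-F(x)$ is monotone for some $\ell$. A map is semialgebraic if its graph is a finite Boolean combination of sets defined by polynomial inequalities. The letter $c$ denotes constants that may change from line to line.

## 2 Problem Statement

The plant is
$$\dot x=f(x,u)+w,\qquad y=g(x)+v,\tag{1}$$
with state $x\in\mathbb R^n$, input $u$, disturbance $w$ and measurement noise $v$.

**Assumption 1.** Possibly after a linear change of state coordinates,
$$f(x,u)=\varphi(x,u)-m(x),$$
where $m:\mathbb R^n\to\mathbb R^n$ is monotone, locally Lipschitz and semialgebraic, and $\varphi,g$ are globally Lipschitz with constant $\ell\ge1$. The three maps vanish at the origin.

All norms below refer to these coordinates. The choice $m=0$ gives the globally Lipschitz plants. The assumption also covers $f=F(x)+Bu$ for every one-sided Lipschitz polynomial $F$ with $F(0)=0$. Solutions exist for all time, and two solutions with the same input satisfy
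$$\|x(t)-x'(t)\|\le e^{\ell t}\Big(\|x(0)-x'(0)\|+\int_0^t\|w-w'\|\,ds\Big).\tag{2}$$

**Definition 1.** A *controller* is a family of causal maps $u=\mathcal K_\zeta(y)$ between signals, indexed by an initial state $\zeta$ in a normed space. It is an *exponential stabilizer* with constants $\gamma\ge1$ and $\alpha>0$ if every closed-loop solution on $[0,\infty)$ satisfies
$$\|x(t)\|+\|u(t)\|\le\gamma D_t,\qquad D_t:=e^{-\alpha t}(\|x(0)\|+\|\zeta\|)+\|w\|_{\alpha,t}+\|v\|_{\alpha,t}.\tag{3}$$

Estimate (3) is global exponential input-to-state stability (ISS) with linear gains, and it bounds the input as well as the state. The controller may be dynamic, time-varying or discontinuous.

Let $h>0$ be the sampling period, let $t_k=kh$, and let $\sigma\in[0,1)$ be a threshold. An event-triggering mechanism (ETM) converts a sequence $\chi_0,\chi_1,\dots$ into a signal $\chi_c$ that is constant on each $[t_k,t_{k+1})$. It transmits $\chi_0$ at time $0$. For $k\ge1$ it transmits $\chi_k$ if
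$$\Gamma\big(\chi_k,\chi_c(t_{k-1})-\chi_k\big)\ge0,\qquad \Gamma(\chi,e):=\|e\|^2-\sigma^2\|\chi\|^2,$$
and otherwise it keeps the old value. Hence
$$\|\chi_c(t)-\chi_k\|\le\sigma\|\chi_k\|,\qquad t\in[t_k,t_{k+1}).\tag{4}$$
Only (4) is used below. Blocks of a vector may therefore be triggered separately, and $\sigma=0$ gives periodic sampling.

In *configuration (a)*, an ETM converts the samples $y(t_k)$ into $y_c$, and $u=\mathcal K_\zeta(y_c)$. In *configuration (b)*, the controller computes $\nu=\mathcal K_\zeta(y_c)$, and $u$ is the output of a second ETM applied to
$$\bar\nu_0=0,\qquad \bar\nu_k=\frac1h\int_{t_{k-1}}^{t_k}\nu(s)\,ds.$$
In both cases, causality determines a unique solution on $[0,\infty)$, one sampling interval at a time.

Two problems are studied: *1) Given an exponential stabilizer, find $h,\sigma>0$ for which configurations (a) and (b) satisfy an estimate of the form (3). 2) For incrementally quadratic plants, decide whether the continuous-time LMIs already guarantee a global PETC design.*

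## 3 Global Input-to-state Stabilization Using PETC

The usual bound on the sampling error is $h\sup\|\dot x\|$, which is superlinear in the state. This section replaces it by a linear bound and then closes the loop.

### 3.1 Inter-sample Behavior of Large Solutions

The first lemma collects known facts. Part (i) and the last statement of (ii) are from [14, Chapters II–IV]. The rest of (ii) is [16, Theorem 12.32]. Part (iii), which relies on finite dimension, is [14, Propositions 3.6 and 3.8].

**Lemma 1.** *Consider maximal monotone, possibly set-valued, operators on $\mathbb R^n$. Every continuous monotone map on $\mathbb R^n$ is such an operator.*

*(i) The resolvents $(I+\lambda\mathcal A)^{-1}$, $\lambda>0$, are nonexpansive maps on $\mathbb R^n$. A point $\xi$ lies in $\overline{\operatorname{dom}\mathcal A}$ if and only if $(I+\lambda\mathcal A)^{-1}\xi\to\xi$ as $\lambda\to0$. The inclusion $\dot x\in-\mathcal A(x)$ generates a nonexpansive semigroup on $\overline{\operatorname{dom}\mathcal A}$, whose equilibria are the zeros of $\mathcal A$.*

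*(ii) If $(I+\mathcal A_j)^{-1}$ converges pointwise, then the graphs of $\mathcal A_j$ converge to the graph of a maximal monotone operator $\mathcal A$, and all resolvents converge to those of $\mathcal A$. If the $\mathcal A_j$ are everywhere defined, their semigroups converge pointwise on $\overline{\operatorname{dom}\mathcal A}$ to that of $\mathcal A$.*

*(iii) Let $b$ be integrable and $x$ continuous on $[T_0,T]$, with $x(T_0)\in\overline{\operatorname{dom}\mathcal A}$. Suppose that, for all $s\le t$ and all $(z,\eta)$ with $\eta\in\mathcal A(z)$,*
$$\tfrac12\|x(t)-z\|^2-\tfrac12\|x(s)-z\|^2\le\int_s^t\langle b-\eta,x-z\rangle\,d\tau.\tag{5}$$
*Then $x$ is locally absolutely continuous on $(T_0,T)$, and $b-\dot x\in\mathcal A(x)$ almost everywhere.*

Three standard facts about semialgebraic functions are also used [17]. Semialgebraicity is preserved by composition and inversion. A bounded semialgebraic function of one variable has a limit at infinity. A continuous semialgebraic function on $\mathbb R^n$ has polynomial growth.

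Let $m$ be as in Assumption 1, let $S(t)$ be the flow of $\dot x=-m(x)$, and let $J_s=(I+sm)^{-1}$. Both families are nonexpansive and fix the origin. In particular, $\|m(S(t)\xi)\|$ is nonincreasing in $t$.

To examine states of size $R$ on the time scale $R^{-a}$, define
$$m_{R,a}(x)=R^{-1-a}m(Rx)$$
for rational $a\ge0$. The resolvents and flow of this map are
$$\xi\mapsto R^{-1}J_{\lambda R^{-a}}(R\xi),\qquad \xi\mapsto R^{-1}S(tR^{-a})(R\xi).\tag{6}$$
The first expression is bounded and semialgebraic in $R$, so it converges as $R\to\infty$. By Lemma 1(ii), $m_{R,a}$ converges to a maximal monotone operator $m_a$ with $0\in m_a(0)$. Denote its resolvents by $J^a_\lambda$, its semigroup by $S_a$, and the closure of its domain by $\Omega_a$. The identity $m_{R,a}(\theta x)=\theta^{1+a}m_{\theta R,a}(x)$ gives
$$m_a(\theta x)=\theta^{1+a}m_a(x),\qquad\theta>0.\tag{7}$$

The next lemma says that an equilibrium on one time scale is an admissible initial state on the next slower one.

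**Lemma 2.** *There is an integer $N\ge1$ such that, for every integer $k\ge1$, all zeros of $m_{k/N}$ belong to $\Omega_{(k-1)/N}$.*

*Proof.* Fix a coordinate of $R^{-1}J_s(R\xi)$. As a function of $(\xi,R,s)$ with $R,s>0$, its graph is described by sign conditions on finitely many polynomials in $(\xi,R,s,z)$. Let $d$ bound the sum of their degrees, for every coordinate, and set $N=d!$.

Now fix $\xi$ and call the coordinate $\psi(R,s)$. It is continuous in $s$, and $|\psi|\le\|\xi\|$. Let $Q(R,s,z)$ be the product of those defining polynomials that do not vanish identically at this $\xi$. Then
$$Q(R,s,\psi(R,s))=0\quad\text{for all }R,s>0.$$
Indeed, otherwise all signs would be locally constant near a point of the graph of $\psi$, and this graph would contain an open set. Write
$$Q(R,s,z)=\sum_{0\le i,j\le d}R^is^jQ_{ij}(z).$$

Put $a=k/N$ and $a'=(k-1)/N$. For $b\in(a',a)$, the numbers $i-jb$ are pairwise distinct, because a coincidence would make $b$ a multiple of $1/N$. Their order is thus constant on $(a',a)$. Among the pairs with $Q_{ij}\not\equiv0$, let $(i_0,j_0)$ give the largest one. For every other such pair,
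$$i-i_0-(j-j_0)b\le0\quad\text{for }b\in[a',a],$$
with strict inequality in the interior.

Let $\lambda>1$, $R\ge\lambda^{2N}$ and $s\in[\lambda R^{-a},\lambda^{-1}R^{-a'}]$. Then each of these other pairs satisfies
$$R^{i-i_0}s^{j-j_0}\le1/\lambda.$$
For $j>j_0$, this follows from the upper bound on $s$ and $b=a'$. For $j<j_0$, it follows from the lower bound and $b=a$. For $j=j_0$, it follows from $i<i_0$.

Dividing $Q=0$ by $R^{i_0}s^{j_0}$ therefore gives
$$|Q_{i_0j_0}(\psi(R,s))|\le c/\lambda,$$
with $c$ independent of $R,s,\lambda$. As $s$ ranges over its interval, $\psi(R,s)$ fills a subinterval of $[-\|\xi\|,\|\xi\|]$ on which a fixed nonzero polynomial is at most $c/\lambda$ in modulus. The length of this subinterval tends to zero as $\lambda\to\infty$, uniformly in $R$. Comparing the two extreme values of $s$ in each coordinate, and letting $R\to\infty$ first, yields
$$\lim_{\lambda\to\infty}\|J^a_\lambda\xi-J^{a'}_{1/\lambda}\xi\|=0.$$
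If $0\in m_a(\xi)$, then $J^a_\lambda\xi=\xi$ for all $\lambda$. Hence $J^{a'}_{1/\lambda}\xi\to\xi$, and $\xi\in\Omega_{a'}$ by Lemma 1(i). ∎

**Theorem 1.** *Let $m:\mathbb R^n\to\mathbb R^n$ be monotone, locally Lipschitz and semialgebraic, with $m(0)=0$. For every $\varepsilon\in(0,1)$ there is $\Theta(\varepsilon)\ge0$ such that, for every $\xi\in\mathbb R^n$, some $z\in\mathbb R^n$ satisfies*
$$\|S(\varepsilon)\xi-z\|\le\varepsilon\|\xi\|,\qquad\|m(z)\|\le\Theta(\varepsilon)\|\xi\|.\tag{8}$$

*Proof.* First let $a>0$ be rational and $\xi\in\Omega_a$. By (7), $\Omega_a$ is a cone and $S_a(t)(\theta\xi)=\theta S_a(\theta^at)\xi$. As in [15], nonexpansiveness gives
$$\|S_a(\theta^at)\xi-S_a(t)\xi\|\le|1-\theta|\,\|S_a(\theta^at)\xi\|+\|S_a(t)(\theta\xi)-S_a(t)\xi\|\le2|\theta-1|\,\|\xi\|.$$
Taking $\theta^a=1+\tau/t$ shows that $S_a(t+\tau)\xi-S_a(t)\xi\to0$ as $t\to\infty$, for each $\tau\ge0$. Every limit point of the bounded trajectory $S_a(t)\xi$ is therefore a zero of $m_a$.

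Put $a_k=k/N$, with $N$ from Lemma 2. Choose $k_*\ge1$ such that $\|m(x)\|\le c(1+\|x\|)^{a_{k_*}}$. Then $m_{a_{k_*}}=0$ and $\Omega_{a_{k_*}}=\mathbb R^n$. Set $\delta=\varepsilon/(k_*+2)$.

Fix a unit vector $\xi_{k_*}$. For $k=k_*,\dots,1$, let $\xi_{k-1}$ be a limit point of $S_{a_k}(t)\xi_k$ as $t\to\infty$. The first paragraph and Lemma 2 give $\xi_{k-1}\in\Omega_{a_{k-1}}$, so the recursion is well defined. Choose $\tau_k$ with $\|S_{a_k}(\tau_k)\xi_k-\xi_{k-1}\|<\delta$. By (6) and Lemma 1(ii), for all large $R$,
$$\|S(\tau_kR^{-a_k})(R\xi_k)-R\xi_{k-1}\|\le\delta R,\qquad k=1,\dots,k_*.$$
The total time $t_R=\sum_{k=1}^{k_*}\tau_kR^{-a_k}$ tends to zero. Since $S$ is nonexpansive, the errors add:
$$\|S(t_R)(R\xi_{k_*})-R\xi_0\|\le k_*\delta R.$$

Because $\xi_0\in\Omega_0$, there is $\lambda>0$ with $\|J^0_\lambda\xi_0-\xi_0\|<\delta$. For large $R$, the point $z_R=J_\lambda(R\xi_0)$ thus satisfies
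$$\lambda\|m(z_R)\|=\|z_R-R\xi_0\|\le\delta R.$$
Take $R$ so large that also $t_R\le\varepsilon$, and put $z=S(\varepsilon-t_R)z_R$. Then $\|m(z)\|\le\delta R/\lambda$. For every $\xi$ with $\|\xi\|=R$ and $\|\xi/R-\xi_{k_*}\|\le\delta$,
$$\|S(\varepsilon)\xi-z\|\le(k_*+2)\delta R=\varepsilon R.$$

Finitely many balls of radius $\delta$ centered at unit vectors cover the unit sphere. This proves (8), with one constant, for all $\xi$ outside some ball. Inside that ball, take $z=S(\varepsilon)\xi$ and use the local Lipschitz constant of $m$. ∎

**Remark 1.** If $m$ is positively homogeneous of degree $1+a>1$, then $\Theta(\varepsilon)=2/(a\varepsilon)$ is admissible [15].

In general, $\Theta(\varepsilon)$ can be computed when $\varepsilon$ and the coefficients describing $m$ are rational. The estimate $\|S(s)z-(J_{s/j})^jz\|\le2s\|m(z)\|/\sqrt j$ of [18] shows that an integer $j$ is admissible if the following statement is true. For every $\xi$ there are $z_0,\dots,z_j$ and $s_1,\dots,s_j\ge0$ with $\sum s_i\le\varepsilon$, $\|m(z_j)\|\le j\|\xi\|$, and
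$$\|z_0-\xi\|+\sum_{i=1}^j\Big(\|z_i-(J_{s_i/j})^jz_{i-1}\|+\frac{2s_i\|m(z_{i-1})\|}{\sqrt j}\Big)\le\varepsilon\|\xi\|.$$
Quantifier elimination decides this statement, and it is true for all large $j$. To see the latter, decrease $\delta$ in the proof and replace each $R\xi_k$ by $J_{\lambda R^{-a_k}}(R\xi_k)$ with $\lambda$ small. For large $R$, this moves each point by at most $\delta R$ and gives $s_i\|m(z_{i-1})\|\le cR$ in each of the $k_*$ stages. The remaining stages have $s_i=0$. For bounded $\xi$, take all $z_i=\xi$ and $s_i=0$. No efficiency is claimed for this procedure.

Theorem 1 gives the required bound on the sampling error. For $\varepsilon\in(0,1)$, define
$$\mathcal T(\varepsilon)=\frac{\varepsilon}{5\,(1+\Theta(\varepsilon/5))}.$$

**Lemma 3.** *Let $\dot x=-m(x)+b(\tau)$ on $[0,t]$, and let $\|x\|+\|b\|\le R$ on $[\max\{0,t-1\},t]$.*

*(i) If $\delta\in(0,1)$ and $[s-\delta,s]$ lies in the latter interval, then some $z$ satisfies $\|x(s)-z\|\le2\delta R$ and $\|m(z)\|\le\Theta(\delta)R$.*

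*(ii) If $0\le s\le t$ and $t-s\le\mathcal T(\varepsilon)$, then*
$$\|x(t)-x(s)\|\le\varepsilon R+2\|x(0)\|\,\mathbf 1_{\{t<\varepsilon\}}.\tag{9}$$

*Proof.* Monotonicity gives $\|x(s)-S(\delta)x(s-\delta)\|\le\delta R$, so (i) follows from Theorem 1.

For (ii), put $\delta=\varepsilon/5$. If $s\ge\delta$, take $z$ from (i). Monotonicity gives $\frac{d}{d\tau}\|x-z\|\le\|b\|+\|m(z)\|$ almost everywhere. Hence $\|x(t)-z\|\le3\delta R$, and $\|x(t)-x(s)\|\le5\delta R$. If $s<\delta$, then $t<2\delta$, and (9) follows from $\|x(\tau)\|\le\|x(0)\|+\tau R$. ∎

### 3.2 State Feedback and Single-channel PETC Design

**Theorem 2.** *Let Assumption 1 hold, and let $\mathcal K$ be an exponential stabilizer with constants $\gamma,\alpha$. Choose*
$$\varepsilon=\frac{1}{2\gamma e^{\alpha}\ell(\ell+2)},\qquad0<h\le\mathcal T(\varepsilon),\qquad0\le\sigma\le\varepsilon.\tag{10}$$
*Then configuration (a) satisfies (3), with the same $\alpha$ and a larger $\gamma$, for all initial states and all $w,v$.*

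*Proof.* Let $X_t=\big\|\,\|x\|+\|u\|\,\big\|_{\alpha,t}$, which is finite. Both $e^{\alpha t}X_t$ and $e^{\alpha t}D_t$ are nondecreasing. A pointwise bound on a signal in terms of $X_t$ and $D_t$ therefore also bounds its $\|\cdot\|_{\alpha,t}$ norm.

The pair $(x,u)$ solves the continuous-time loop with the noise $v'=y_c-g(x)$. For $t\in[t_k,t_{k+1})$, (4) gives
$$\|v'(t)\|\le\sigma\ell\|x(t_k)\|+2\|v(t_k)\|+\ell\|x(t)-x(t_k)\|.\tag{11}$$
Apply (9) with $b=\varphi(x,u)+w$ and $R=e^\alpha((1+\ell)X_t+D_t)$. The last term of (9) is at most $2e^\alpha D_t$. Consequently,
$$\|v'\|_{\alpha,t}\le\varepsilon e^\alpha\ell(\ell+2)X_t+cD_t=\frac{X_t}{2\gamma}+cD_t.$$
Estimate (3), with $v'$ in place of $v$, now gives $X_t\le\frac12X_t+cD_t$. Thus $X_t\le2cD_t$. ∎

For static feedback, robustness does not have to be assumed. State feedback is the case $g(x)=x$.

**Corollary 1.** *Let Assumption 1 hold. Suppose that $\kappa$ is globally Lipschitz, $\kappa(0)=0$, and the origin of $\dot x=f(x,\kappa(g(x)))$ is globally exponentially stable. Then, for all sufficiently small $h>0$ and $\sigma\ge0$, the loop with $u=\kappa(y_c)$ satisfies an estimate of the form (3).*

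*Proof.* The continuous-time closed-loop vector field is one-sided Lipschitz, and $w,v$ perturb it by at most $c(\|w\|+\|v\|)$. Choose $T$ such that unperturbed solutions lose at least half of their norm in time $T$. Comparison as in (2) gives
$$\|x(t+T)\|\le\tfrac12\|x(t)\|+c\sup_{[t,t+T]}(\|w\|+\|v\|).$$
On shorter intervals, the same bound holds with $c$ in place of $\frac12$. Iteration and $\|u\|\le c(\|x\|+\|v\|)$ give (3) for $0<\alpha<(\ln2)/T$. Theorem 2 applies. ∎

**Remark 2.** Suppose that $f=F(x)+Bu$, with $F$ polynomial and $F(0)=0$. If a globally Lipschitz state feedback with $\kappa(0)=0$ makes the loop exponentially contracting in a constant quadratic metric, then $F$ is one-sided Lipschitz in that metric. Every such design therefore satisfies the hypotheses of Corollary 1.

### 3.3 Two-channel Output Feedback PETC Design

In configuration (b), the error $u-\nu$ need not be small at each time, since $\nu$ is only measurable. The proof transfers this error to an auxiliary plant that follows the real one. This device is reminiscent of the guide systems of Krasovskii and Subbotin [19].

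**Theorem 3.** *Let Assumption 1 hold with $f(x,u)=f(x,0)+Bu$ for a constant matrix $B$. Let $\mathcal K$ be an exponential stabilizer with rate $\alpha$. For all sufficiently small $h>0$ and $\sigma\ge0$, configuration (b) satisfies (3) with the same $\alpha$ and some $\gamma$. In particular, such a plant has an exponential stabilizer if and only if it has one with periodic event-triggered sensing and piecewise constant, periodic event-triggered actuation.*

*Proof.* Take $\varepsilon\in(0,1)$, $\sigma\le\varepsilon$ and $2h\le\mathcal T(\varepsilon)$. The constants below do not depend on $\varepsilon,h,\sigma$. Define
$$\dot z=f(z,\nu)+w+(\ell+2\alpha)e,\qquad e=x-z,\qquad z(0)=x(0).$$
Put $X_t=\big\|\,\|x\|+\|z\|+\|\nu\|\,\big\|_{\alpha,t}$ and $Y_t=X_t+D_t$. By (4), $\|u(t)\|\le cX_t$. Lemma 3 applies to both $x$ and $z$ with $R=cY_t$. Hence
$$\|e(t)-e(s)\|\le c\varepsilon Y_t\qquad\text{if }t\ge\varepsilon,\quad t-2h\le s\le t.\tag{12}$$

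Assumption 1 gives
$$\tfrac12\tfrac{d}{dt}\|e\|^2\le-2\alpha\|e\|^2+\langle e,B(u-\nu)\rangle.$$
Fix $t\in[t_j,t_{j+1})$ and put $\psi(s)=\exp(-4\alpha(t-s))B^\top e(s)$. Then
$$\|e(t)\|^2\le2\int_0^t\langle\psi,u-\nu\rangle\,ds.\tag{13}$$

Let $\bar\nu(s)=\bar\nu_k$ on $[t_k,t_{k+1})$. For $s\le t$,
$$\|\psi(s)\|\le ce^{-3\alpha(t-s)}Y_t,\qquad\|\nu(s)\|+\|\bar\nu(s)\|\le ce^{\alpha(t-s)}Y_t.$$
By (4), replacing $u$ with $\bar\nu$ changes the integral in (13) by at most $c\varepsilon Y_t^2$.

Put $t_*=\max\{0,t_j-h\}$. For $s<t_*$, let $\bar\psi(s)$ be the mean of $\psi$ over the sampling interval that follows the one containing $s$. The definition of $\bar\nu$ gives
$$\int_0^t\langle\psi,\bar\nu-\nu\rangle\,ds=\int_0^{t_*}\langle\bar\psi-\psi,\nu\rangle\,ds-\int_{t_*}^t\langle\psi,\nu\rangle\,ds+\int_{t_j}^t\langle\psi,\bar\nu_j\rangle\,ds.$$
All three integrands on the right are bounded by $cY_t^2$. The last two integrals, and the part $s<\varepsilon$ of the first, are over intervals of length at most $\varepsilon$. For $\varepsilon\le s<t_*$, (12) and $h\le\varepsilon$ give
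$$\|\bar\psi(s)-\psi(s)\|\le c\varepsilon e^{-3\alpha(t-s)}Y_t.$$
Every contribution is thus at most $c\varepsilon Y_t^2$, and
$$\|e(t)\|\le c\sqrt\varepsilon\,Y_t.\tag{14}$$

The pair $(z,\nu)$ solves the continuous-time loop with disturbance $w'=w+(\ell+2\alpha)e$ and noise $v'=y_c-g(z)$. This noise is bounded by the right side of (11) plus $\ell\|e\|$. By (9) and (14),
$$\|w'\|_{\alpha,t}+\|v'\|_{\alpha,t}\le c\sqrt\varepsilon\,X_t+cD_t.$$
Apply (3) to $(z,\nu)$ and use $x=z+e$. This gives $X_t\le c\sqrt\varepsilon\,X_t+cD_t$. Choosing $\varepsilon$ with $c\sqrt\varepsilon\le\frac12$ proves the estimate.

The converse in the last statement holds because configuration (b) is itself a causal controller. ∎

## 4 Global PETC for Incrementally Quadratic Systems

Consider
$$\dot x=Ax+Bu+Ep(C_qx)+w,\qquad y=Cx+v.\tag{15}$$

**Assumption 2.** The map $p$ is locally Lipschitz, $p(0)=0$, and $p=p_1+p_2$ with $p_1$ semialgebraic and $p_2$ globally Lipschitz.

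Following [12], a symmetric matrix $M$ is an *incremental multiplier* for $p$ if its quadratic form is nonnegative at $(q-q',p(q)-p(q'))$ for all $q,q'$. Say that $\mathrm{LMI}(\tilde A,\tilde E,\tilde C,a)$ holds if some $P\succ0$ and some incremental multiplier $M$ satisfy
$$\begin{pmatrix}P\tilde A+\tilde A^\top P+2aP&P\tilde E\\ \tilde E^\top P&0\end{pmatrix}+\begin{pmatrix}\tilde C&0\\0&I\end{pmatrix}^{\!\top}M\begin{pmatrix}\tilde C&0\\0&I\end{pmatrix}\preceq0.$$

The controller and observer considered in [1, 13] are
$$u=K_1\hat x+K_2p(C_q\hat x),$$
$$\dot{\hat x}=A\hat x+Bu+Ep\big(C_q\hat x+L_1(C\hat x-y)\big)+L_2(C\hat x-y).$$
Their quadratic stability conditions in continuous time are, for some $\alpha>0$,
$$\mathrm{LMI}(A+BK_1,\;E+BK_2,\;C_q,\;\alpha),\tag{16}$$
$$\mathrm{LMI}(A+L_2C,\;E,\;C_q+L_1C,\;\alpha).\tag{17}$$
An open-loop condition, which allows instability, will also appear:
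$$\mathrm{LMI}(A,E,C_q,\alpha_0)\quad\text{for some }\alpha_0\in\mathbb R.\tag{18}$$
Each condition may use its own $P$ and $M$.

**Lemma 4.** *Condition (18) follows from (16) if $K_2=0$, and from (17) if $L_1=0$. Assumption 2 and (18) imply Assumption 1.*

*Proof.* A change of $\tilde A$ can be absorbed by decreasing $a$, which proves the first claim. For the second, choose coordinates with $P=I$ in (18). Evaluating that inequality on increments shows that $Ax+Ep(C_qx)$ is one-sided Lipschitz. Normalize $p_1(0)=0$. Then $m(x)=cx-Ep_1(C_qx)$ is monotone for large $c$. It is semialgebraic and locally Lipschitz, and the remainder of the vector field is globally Lipschitz. ∎

### 4.1 PETC Design With Linear Gains

With linear gains, the architectures of [1] can be used without redesign.

**Theorem 4.** *Let Assumption 2 hold, and let (16) hold with $K_2=0$. Each of the following loops satisfies an estimate of the form (3) for all sufficiently small $h>0$ and $\sigma\ge0$.*

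*(i) The state feedback loop, with $C=I$ and $u=K_1y_c$.*

*(ii) Provided that (17) holds with $L_1=0$, the observer-based loop*
$$u=K_1\hat x_c,\qquad\dot{\hat x}=A\hat x+Bu+Ep(C_q\hat x)+L_2(C\hat x-y_c),$$
*where separate ETMs produce $y_c$ and $\hat x_c$ from $y(t_k)$ and $\hat x(t_k)$. Here $\zeta=\hat x(0)$, and the estimate also bounds $\hat x$.*

*Proof.* Lemma 4 gives Assumption 1. Evaluating (16) at $(x,p(C_qx))$ shows that $u=K_1x$ is globally exponentially stabilizing. Corollary 1 proves (i).

For (ii), regard $(x,\hat x)$ as the state of one plant, whose inputs are $u$ and the measurement supplied to the observer. Its output is $(Cx,\hat x)$. It satisfies Assumption 1 with the monotone map $(m(x),m(\hat x))$, and the continuous-time loop is closed by a static linear output feedback.

In that loop with $w=v=0$, (17) makes $x-\hat x$ decay exponentially. By (16), the $x$-equation is exponentially ISS with respect to the additive term $BK_1(\hat x-x)$. The cascade is thus globally exponentially stable, and Corollary 1 applies with the two output blocks triggered separately. ∎

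**Remark 3.** Let $M_{22}$ be the lower right block of $M$. The LMI of [1, Theorem 3] has the principal submatrices
$$\begin{pmatrix}\sigma_1M_{22}&(E+BK_2)^\top\\E+BK_2&-\gamma I\end{pmatrix},\qquad\begin{pmatrix}\sigma_2M_{22}&(BK_2)^\top\\BK_2&-\gamma I\end{pmatrix},$$
with $\sigma_1,\sigma_2\ge0$. If both are negative semidefinite, then $z^\top M_{22}z\ge0$ forces $Ez=0$. The block containing $H_6$ gives the same implication in [1, Theorem 4]. When $E$ has full column rank, those LMIs therefore require $M_{22}\prec0$, which makes $p$ globally Lipschitz. Theorem 4 has no such restriction. Its sampling period, however, depends on $p$ and not only on $M$.

### 4.2 PETC Design With Nonlinear Feedback and Output Injection

When $K_2\ne0$, holding the original feedback can destabilize the plant for every $h$ (Example 3). The next theorem therefore uses the LMIs to construct a different controller. It relies on the plant model and on a moving horizon estimator, an idea that goes back at least to [20].

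**Theorem 5.** *Let Assumption 2 and (16)–(18) hold, and let $E$ and $E+BK_2$ have full column rank. Then (15) has a controller for which configuration (b) satisfies an estimate of the form (3), for all sufficiently small $h>0$ and $\sigma\ge0$. The decay rate may be smaller than that in (16)–(17).*

*Proof.* By Lemma 4 and Theorem 3, it suffices to construct an exponential stabilizer. Put
$$F(x)=Ax+Ep(C_qx),\qquad\kappa(x)=K_1x+K_2p(C_qx),\qquad F_c=F+B\kappa.$$
Let $\Phi(t;\xi,u)$ be the solution of (15) from $\xi$ with $w=0$. Let $P_c,P_o$ be the matrices in (16) and (17), and let $\beta^2$ bound their condition numbers. Fix $T>1$ such that
$$\beta e^{\ell}e^{-\alpha(T-1)}\le\tfrac18.\tag{19}$$

*Step 1: there is $H$ such that every $\xi$ has an input $U_\xi$ on $[0,T]$ with*
$$\sup\|U_\xi\|\le H\|\xi\|,\qquad\|\Phi(T;\xi,U_\xi)\|\le\tfrac14\|\xi\|.\tag{20}$$

By (16), the flow of $F_c$ at time $t$ is Lipschitz with constant $\beta e^{-\alpha t}$. Along its solutions, both the norm and the speed are therefore at most $\beta e^{-\alpha t}$ times their initial values.

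Use the zero input on $[0,1)$. By Lemma 3(i), for each $\delta\in(0,1)$ there is $z_1$ with
$$\|z_1-\Phi(1;\xi,0)\|\le\delta\|\xi\|,\qquad\|F(z_1)\|\le c_\delta\|\xi\|,$$
where $c_\delta$ denotes constants independent of $\xi$. Since $E$ has full column rank, $p(C_qz_1)$ and $F_c(z_1)$ are also bounded by $c_\delta\|\xi\|$.

Let $\dot z=F_c(z)$ with $z(1)=z_1$, and put $U_\xi=\kappa(z)$ on $[1,T]$. Then $\|z\|+\|F_c(z)\|\le c_\delta\|\xi\|$. Since $E+BK_2$ has full column rank, the same bound holds for $p(C_qz)$ and $U_\xi$. By (2),
$$\|\Phi(T;\xi,U_\xi)\|\le\big(\beta e^{-\alpha(T-1)}(e^\ell+\delta)+e^{\ell T}\delta\big)\|\xi\|.$$
A sufficiently small fixed $\delta$ gives (20).

*Step 2: for every $\delta>0$ there is $G>0$ with the following property. If $\|\xi\|,\|\xi'\|\le R$ and $\sup\|u\|\le HR$, then $\Delta(t)=\Phi(t;\xi,u)-\Phi(t;\xi',u)$ satisfies*
$$\|\Delta(T)\|\le\tfrac18\|\Delta(0)\|+\delta R+G\sup_{[0,T)}\|C\Delta\|.\tag{21}$$

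For two points $x,x'$, write $\Delta=x-x'$ and $\Delta_p=p(C_qx)-p(C_qx')$. Evaluate (17) at $(\Delta,\Delta_p)$. The multiplier form is nonnegative at $(C_q\Delta,\Delta_p)$. Adding $L_1C\Delta$ to its first argument changes it by at most $c\|C\Delta\|(\|\Delta\|+\|\Delta_p\|)$. Since $E$ has full column rank,
$$\Delta^\top P_o\big(F(x)-F(x')\big)\le-\alpha\Delta^\top P_o\Delta+c\|C\Delta\|\big(\|\Delta\|+\|F(x)-F(x')\|\big).\tag{22}$$
This inequality is unchanged when $F$ is replaced by $R^{-1}F(R\,\cdot)$.

Suppose that (21) fails with $G=j$ and $R=R_j>0$, for every positive integer $j$. Divide the corresponding solutions and inputs by $R_j$, and call them $x_j,x_j',u_j$. They are uniformly bounded, and $\Delta_j=x_j-x_j'$ satisfies
$$\sup_{[0,T]}\|C\Delta_j\|\to0,\qquad\|\Delta_j(T)\|\ge\tfrac18\|\Delta_j(0)\|+\delta.\tag{23}$$

Put $\mathcal A_j=R_j^{-1}m(R_j\,\cdot)$ and $\varphi_j=R_j^{-1}\varphi(R_j\,\cdot,0)$. The maps $\varphi_j$ and $(I+\mathcal A_j)^{-1}$ are uniformly Lipschitz and fix the origin. By (9), the curves $x_j,x_j'$ are equicontinuous on $[1,T]$. Along a subsequence, therefore:

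- $\mathcal A_j\to\mathcal A$ as in Lemma 1(ii);
- $\varphi_j\to\varphi_\infty$ locally uniformly;
- $x_j\to x$ and $x_j'\to x'$ uniformly on $[1,T]$;
- $u_j\to u$ weakly in $L^2$.

Lemma 3(i) and graph convergence put $x(1)$ and $x'(1)$ in $\overline{\operatorname{dom}\mathcal A}$. Given $\eta\in\mathcal A(z)$, choose $z_j\to z$ with $\mathcal A_j(z_j)\to\eta$. By monotonicity, (5) holds for $x_j$, the pair $(z_j,\mathcal A_j(z_j))$, and $b_j=\varphi_j(x_j)+Bu_j$. It passes to the limit. Lemma 1(iii) then gives
$$\dot x\in\varphi_\infty(x)-\mathcal A(x)+Bu$$
almost everywhere on $(1,T)$, and likewise for $x'$.

Put $\Delta=x-x'$. By (23), $C\Delta=0$. At almost every time, graph convergence expresses $\dot\Delta$ as a limit of differences of $\varphi_j-\mathcal A_j$, taken at points that tend to $x$ and $x'$. Thus (22) gives
$$\Delta^\top P_o\dot\Delta\le-\alpha\Delta^\top P_o\Delta.$$
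Together with (2) and (19), this implies
$$\|\Delta(T)\|\le\beta e^{-\alpha(T-1)}\|\Delta(1)\|\le\tfrac18\liminf_j\|\Delta_j(0)\|,$$
which contradicts (23).

*Step 3: construction of the controller.* Put $\rho=4e^{\ell T}+2$ and $\delta=1/(2\rho+2)$. Take $G$ from Step 2, and start from $\hat x_0=\zeta$. On $[jT,(j+1)T)$, apply $u(t)=U_{\hat x_j}(t-jT)$. At the end of this interval, select by a fixed rule a minimizer $\xi_j$ of the continuous coercive function
$$\xi\mapsto\|\xi-\hat x_j\|+8G\sup_{0\le s<T}\|y(jT+s)-C\Phi(s;\xi,U_{\hat x_j})\|.$$
Set $\hat x_{j+1}=\Phi(T;\xi_j,U_{\hat x_j})$. This defines a causal controller.

Let $r_j=\|x(jT)-\hat x_j\|$, and let $d_j$ be the supremum of $\|w\|+\|v\|$ on $[jT,(j+1)T)$. By (2), the cost at $\xi=x(jT)$ is at most $r_j+cd_j$. Hence
$$\|\xi_j-\hat x_j\|\le r_j+cd_j,$$
and the model outputs starting from $\xi_j$ and $x(jT)$ differ by at most $r_j/(8G)+cd_j$. Apply (21) with $R=\|\hat x_j\|+r_j+cd_j$, and then (2). Since $\delta\le\frac18$,
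$$r_{j+1}\le\tfrac12r_j+\delta\|\hat x_j\|+cd_j.$$
By (2) and (20),
$$\|\hat x_{j+1}\|\le\tfrac14\|\hat x_j\|+e^{\ell T}r_j+r_{j+1}+cd_j.$$
The choices of $\rho$ and $\delta$ now show that $W_j=\|\hat x_j\|+\rho r_j$ satisfies
$$W_{j+1}\le\tfrac34W_j+cd_j.$$
For $t\in[jT,(j+1)T)$,
$$\|x(t)\|+\|u(t)\|\le cW_j+c\sup_{[jT,t]}\|w\|.$$
Iteration gives (3) for every positive rate below $\ln(4/3)/T$. ∎

## 5 Examples

Let $\mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

**Example 1.** In (15), let $x\in\mathbb R^3$, $q=C_qx=(x_1,x_2)^\top$, and
$$p(q)=\|q\|^2(I+\mathsf J)q,\qquad E=-C_q^\top,\qquad C=B^\top=(1,0,1),\qquad A=-I+2BC.$$
In the orthonormal basis along $q$ and $\mathsf Jq$, the symmetric part of the Jacobian of $p$ is $\|q\|^2\begin{pmatrix}3&1\\1&1\end{pmatrix}$. Thus $M=\begin{pmatrix}0&I\\I&0\end{pmatrix}$ is an incremental multiplier. Conditions (16)–(17) hold with
$$P=I,\quad\alpha=1,\quad K_1=-2C,\quad L_2=-2B,\quad K_2=0,\quad L_1=0.$$
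Theorem 4 gives global PETC by output feedback.

The nonlinearity is neither globally Lipschitz nor a gradient, and the PETC LMIs of [1] are infeasible by Remark 3. The open loop has no compact absorbing set. Indeed, for $u=0$, $w=0$ and large $R$, the set $\{x_3\ge R,\ \|q\|\le x_3/4\}$ is forward invariant, and $\dot x_3\ge x_3/2$ on it.

**Example 2.** This example shows that both structural hypotheses on $m$ are needed. Consider
$$\dot x=\begin{pmatrix}1&0\\0&-1\end{pmatrix}x+\omega(\|x\|)\mathsf Jx+\begin{pmatrix}1\\0\end{pmatrix}u+w,\qquad y=x_1+v,$$
with either $\omega(r)=\frac12\ln(1+r^2)$ or $\omega(r)=r^2$. The feedback $u=-2y$ gives
$$\tfrac{d}{dt}\|x\|\le-\|x\|+\|w\|+2|v|,$$
so it is an exponential stabilizer in both cases.

For the logarithm, the symmetric part of the Jacobian of $p(x)=\omega(\|x\|)\mathsf Jx$ has norm $r\omega'(r)/2\le\frac12$. Conditions (16)–(17) hold with $K_1=L_2^\top=(-2,0)$, $K_2=0$, $L_1=0$, $P=I$, $\alpha=\frac12$ and $M=\begin{pmatrix}I&-I\\-I&0\end{pmatrix}$. Only semialgebraicity is missing. For $\omega=r^2$, the plant is polynomial and satisfies the non-incremental constraint $x^\top p(x)=0$. Only the one-sided Lipschitz property is missing.

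In both cases, stabilization from the samples $y(t_k)$ is impossible for every $h$. With zero inputs, polar coordinates give
$$\dot\theta=\omega(r)-\sin2\theta,\qquad\frac{d\ln r}{d\theta}=\frac{\cos2\theta}{\omega(r)-\sin2\theta}.$$
A solution that starts with large $r$ stays large during a revolution. The last right side is odd about both $\theta=\pi/4$ and $\theta=3\pi/4$. By uniqueness, $r(\theta)$ is even about both points and is therefore $\pi$-periodic.

For large $R$, the orbit through $(0,R)$ is thus closed. Its period $\tau(R)$ is continuous and tends to zero as $R\to\infty$. Given $h$, choose $R$ such that $h/\tau(R)$ is an integer. All noise-free samples on this orbit vanish. A controller that keeps the origin at rest must then apply the zero input, and the state never converges.

**Example 3.** Three plants explain the form of Theorem 5. In each of them, $p(q)=q^3$ and the full state is measured.

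*A redesign is needed.* For $\dot x=x-x^3+u$, the feedback $u=-2x-8x^3$ satisfies (16). Hold it at a large sample $x_k>0$. Then $\dot x\le-4x_k^3$ on $[-\frac32x_k,x_k]$, so $x_{k+1}\le-\frac32x_k$. The sign change triggers a transmission. By symmetry, the samples diverge, for every $h$.

*Condition (18) cannot be dropped.* For $\dot x=x^3+u+w$, conditions (16)–(17) and both rank conditions hold with $K_1=L_2=-1$ and $K_2=L_1=-2$. Starting from rest, a large constant disturbance causes escape before time $h$.

*The rank condition on $E+BK_2$ cannot be dropped.* For $\dot x_1=x_1+x_2$, $\dot x_2=-x_2^3+u$, conditions (16)–(18) can be satisfied with the cancelling gain $K_2=1$. From $x(0)=(R,0)$, however, the input bound $|u|\le\gamma R$ in (3) gives $|x_2|\le(\gamma R)^{1/3}$. For large $R$, the coordinate $x_1$ then diverges.

## 6 Conclusion

This paper established a regularizing effect for semialgebraic monotone flows that is uniform in the size of the state. For plants satisfying Assumption 1, it implies that every exponential stabilizer in the sense of Definition 1 can be implemented globally with periodic event-triggered sensing. With a constant input matrix, the actuation can be triggered as well. For semialgebraic incrementally quadratic plants with linear gains, the continuous-time LMIs are therefore already sufficient, while nonlinear gains are covered by the redesign and additional conditions of Theorem 5. Efficient computation of a large admissible period, state-dependent input matrices, and stabilizers with nonlinear ISS gains remain to be studied.
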